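# Distributed Fictitious Play Can Cycle Forever in the Target Covering Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ robots must cover $n$ targets. A robot collects a reward that decreases with the distance to its target, provided that no other robot selects the same one. If all robots start at the same point, the game has a potential and fictitious play converges. If they start at different points, every path of unilateral improvements still ends in a cover, and published simulations converge. This paper shows that convergence can nevertheless fail. For every $n\ge 57$ we construct rewards for which the empirical frequencies of all robots oscillate forever and stay away from the Nash equilibria, and only $O(n^{3/4})$ targets are ever selected. The failure occurs from every prior in any prescribed compact set of interior priors, under every tie-breaking rule, with network delays, and with inertia. The rewards can be realized in the plane, either with known targets and a large distance exponent, or with uncertain targets and the inverse square law. It also follows that Berger's convergence theorem for two-player ordinal potential games does not extend to many players.

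## I. Introduction

The target covering game consists of robots, equally many targets, and a positive reward for each robot and target. Robots that select the same target receive nothing. Eksin and Ribeiro [1] proved that a distributed form of fictitious play converges in potential games and used target covering to illustrate it. They note that the game has a potential when the robots share a starting point. Their experiment uses different starting points, and the robots cover the targets anyway. We ask whether this must happen: does fictitious play solve the target covering game when the rewards depend on the robot? The answer is no.

There are good reasons to expect the opposite. Fictitious play [2] converges in exact and weighted potential games [3], [4]. Target covering is a congestion game with player-specific constants [5], [6]. It has no improvement cycle, and its pure equilibria are strict and are exactly the covers. For two players, Berger [7] showed that an ordinal potential and the absence of ties suffice for convergence of alternating fictitious play. For many players, convergence under such ordinal conditions is known for modified algorithms, which combine inertia with histograms of joint actions [8] or with fading memory [9]. For the unmodified algorithm, the closest results concern near-potential games [10], [11] and confine the frequencies to a region whose size depends on the distance to a potential game. The analysis in [11] is illustrated on target covering with unequal distances, and all the reported runs reach a pure equilibrium.

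The classical examples of nonconvergence [12], [13] choose whole payoff tables. So do the constructions that make fictitious play slow in potential games [14], [15], from which we take the idea of steering play through phases of rapidly growing length. Here the interaction is fixed, and only one number per robot and target can be chosen. We are not aware of an earlier example of nonconvergence in this game.

In this paper we study a robust form of fictitious play in which a robot may select any target whose expected payoff is within a given factor of the best (Section II). On a logarithmic scale, a robot deters others from a target in proportion to how long it has stayed there, and the effect vanishes almost instantly when it leaves. We use this asymmetry to build an oscillator. The robots leave their favorite targets one at a time, and the last departure starts a cascade that sends them all back (Section III). Every run of the robust process repeats this cycle forever (Theorem 1).

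We then realize the rewards by positions in the plane (Section IV, Theorem 2). Robustness carries the result over to the histogram sharing algorithm of [1], with or without inertia (Corollary 1), and to ordinal potential games without ties (Corollary 2). Section V describes the smallest instance of the construction.

**Notation:** We write $\Psi(k)$ for the $k$th unit vector, $x_+=\max(x,0)$, and $\|\cdot\|$ for the Euclidean norm. When an action profile is understood, $n_k$ is the number of robots at target $k$. Logarithms are natural.

## II. Target Covering with Robot-Dependent Rewards

Robot $i\in\{1,\dots,n\}$ starts at $x_i\in\mathbb R^2$, and target $k\in\{1,\dots,n\}$ lies at $\theta_k\in\mathbb R^2$. If robot $i$ alone selects $k$, it receives $\|x_i-\theta_k\|^{-p}$. Otherwise it receives zero. The experiment in [1] uses $p=2$. Under a common belief $\mu$ on the target positions, the game is determined by the matrix
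$$h_{ik}=\int\|x_i-\theta_k\|^{-p}\,d\mu .$$
For any positive matrix $h$, let $\Gamma(h)$ be the corresponding game. Against a mixed profile $\sigma$, the expected payoff of robot $i$ from target $k$ is
$$U_{ik}(\sigma)=h_{ik}\prod_{j\ne i}\bigl(1-\sigma_j(k)\bigr).\tag{1}$$

A profitable deviation from a pure profile $a$ goes to an empty target. It either increases the number of occupied targets, or preserves that number and increases $\prod_i h_{ia_i}$. Hence there are no improvement cycles. The pure equilibria are the *covers*, that is, the one-to-one assignments.

Play takes place in rounds $t\ge t_0\ge1$. The histogram $f_{it}$ of robot $i$ starts from a prior $f_{it_0}$ and is updated with the action $a_{it}$ by
$$f_{i,t+1}=f_{it}+\frac1{t+1}\bigl(\Psi(a_{it})-f_{it}\bigr).\tag{2}$$
Put $q_{jk}(t)=1-f_{jt}(k)$. For $\kappa>1$, a *$\kappa$-fictitious play* is any such sequence with $q_{jk}(t_0)\ge1/\kappa$ for all $j,k$ and
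$$U_{ia_{it}}(f_t)\ \ge\ \kappa^{-1}\max_kU_{ik}(f_t)\qquad\text{for all } i,t.\tag{3}$$
Ordinary fictitious play satisfies (3) under any tie-breaking rule.

Call a matrix $\tilde h$ *close* to $h$ if, after each of its rows is multiplied by a suitable positive number, every entry is within a factor $2$ of the corresponding entry of $h$. In that case every $\kappa/4$-fictitious play of $\Gamma(\tilde h)$ is a $\kappa$-fictitious play of $\Gamma(h)$. A statement about all $\kappa$-fictitious plays of one game therefore applies to ordinary fictitious play on an open set of games.

## III. Fictitious Play in Target Covering Games

Set $\varepsilon=1/\log\kappa$ and $L=\varepsilon^{-3}$, and write $h_{ik}=e^{-Lc_{ik}}$. Define the *seniority* of robot $j$ at target $k$ and the *cost* of target $k$ to robot $i$ by
$$y_{jk}(t)=-\frac1L\log q_{jk}(t),\qquad C_{ik}(t)=c_{ik}+\sum_{j\ne i}y_{jk}(t).\tag{4}$$
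By (1), condition (3) says that each robot selects a target whose cost is within $\varepsilon^2$ of the minimum.

We measure time by $s=L^{-1}\log t$, up to a choice of origin. One round, or even a doubling of $t$, takes less than $\varepsilon^3$ units of time. By (2), the count $t\,q_{jk}(t)$ is unchanged when $j$ selects $k$ and grows by one otherwise. This gives two facts.

- **(F1)** Over any time interval, $y_{jk}$ increases by at most the length of the interval. It increases by exactly that length if $j$ selects $k$ throughout.
- **(F2)** While $j$ avoids $k$, the seniority $y_{jk}$ does not increase. If $j$ avoids $k$ during a doubling of $t$, then $y_{jk}\le\varepsilon^3$ at its end.

We now describe the team. Fix an integer $r\ge4$ and let
$$N_j=2+\tfrac12j(j-1),\qquad W=N_r+r-1,$$
$$\gamma_j=j+1\ \ (1\le j\le r-2),\qquad \gamma_{r-1}=r-2 .$$
For $1\le j<r$ these numbers satisfy
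$$N_{j+1}=N_j+j,\qquad 2\le\gamma_j\le N_j,\qquad N_{j+1}+\gamma_j+1\le W.\tag{5}$$

The targets in use are:

- a *hub* $H$ and *rungs* $X_1,\dots,X_r$;
- three targets $F,F',G$;
- targets $Z_1,Z_2,\dots$;
- the targets of $r+1$ *depots* $D_0,\dots,D_r$. A depot is a numbered list of targets, called slots, and its $a$th arrival occupies its $a$th slot.

Each robot has a route, whose first target is its *home*. Some robots also have side options, which are targets off the route that they may select during the cascade. In addition to those in Table I, a robot whose route ends in a depot has the other slots of that depot as side options.

**Table I. The robots.**

| Role | Number | Route | Side option |
|---|---|---|---|
| anchor | $1$ | $H\to X_1$ | |
| fuse | $1$ | $H\to F$ | $F'$ |
| props of $X_j$, $j<r$ | $W-N_{j+1}+\gamma_j$ | $H\to X_j\to D_j$ | |
| ballast of $H$ | $W$ | $H\to D_0$ | |
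| climbers of $X_j$, $j<r$ | $\gamma_j$ | $X_j\to X_{j+1}$ | |
| ballast of $X_j$, $j<r$ | $N_j-\gamma_j$ | $X_j\to D_j$ | |
| ballast of $X_r$ | $N_r-2$ | $X_r\to D_r$ | |
| evictor | $1$ | $X_r\to H$ | $G$ |
| striker | $1$ | $X_r\to F$ | |
| relays | $2$ | $X_r\to G$ | $F$ |
| passengers | any number | $X_r\to Z_b$ | |

All robots begin at home and move one at a time according to the following *script*.

1. The anchor, the fuse, the relays and the passengers move, in this order. Each $Z_b$ receives $r-2$ passengers, except that the last may receive fewer.
2. For $j=1,\dots,r-1$, the following is done $\gamma_j$ times: two props enter $X_j$, and then one climber leaves it. After that, the remaining props of $X_j$ enter, bringing it to $W$ robots.
3. For $j=r,\dots,1$, the props and ballast at $X_j$ go to $D_j$. This leaves $j$ robots at $X_j$. Then all but one of the ballast robots of $H$ go to $D_0$.
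4. The evictor moves to $H$, the last ballast robot leaves $H$, and the striker moves to $F$.

The difficulty is to displace the last robot from the hub, since no robot has stayed anywhere longer. The rungs solve this problem. A group of $j+1$ robots tolerates its own collisions at $X_{j+1}$ because the $j$ robots at $X_j$ arrived earlier. In this way one robot at the hub sustains a crowd at $X_r$, and that crowd pushes the evictor into the hub.

At the end of the script nobody is at home. The striker then drives the fuse from $F$. The drop in seniority there draws the relays out of $G$, which draws the evictor out of $H$. This releases the anchor and then each rung in turn. All seniorities become small, and the script starts again.

### A. Nonconvergence

The numbers $c_{ik}$ that enforce this behavior are defined in Appendix A. They give the main result.

**Theorem 1.** *For every $n\ge57$ there are a constant $B$ and a set $S$ of targets, with $|S|\le n-5$ and $|S|=O(n^{3/4})$, such that the following holds. For every sufficiently large $\kappa$ there is a positive matrix $h$ for which every $\kappa$-fictitious play of $\Gamma(h)$ has these properties.*

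*(i) No target outside $S$ is ever selected.*

*(ii) Every robot $i$ has a target $k$ such that $f_{it}(k)\ge1-1/\kappa$ infinitely often and $f_{it}(k)\le1/\kappa$ infinitely often.*

*(iii) For all $j,k,t$ we have $q_{jk}(t)\ge\exp(-B\log^3\kappa)$.*

*(iv) At every accumulation point of $f_t$, some robot gives positive probability to a target whose expected payoff is at most $1/\kappa$ times its best. In particular, the distance from $f_t$ to the set of Nash equilibria has a positive lower limit.*

*Proof:* See Appendix B. ∎

By (i), at least $n-|S|$ robots receive nothing in each round. For large teams this is almost the whole team, although every pure equilibrium pays every robot. Since $\kappa$ can be arbitrarily large, one game defeats all priors in any given compact set of interior priors.

**Remark 1.** We give the prior positive weight, whereas the recursion in [1] discards it after the first round. Ordinary fictitious play fails under that convention too. With uniform initial beliefs, every robot first selects its home. Every home is shared by at least two robots, so in the second round all homes have expected payoff zero and nobody selects one. After two rounds all $q_{jk}\ge1/2$, and Theorem 1 applies from then on.

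## IV. Distributed Fictitious Play in Planar Target Covering Games

In the histogram sharing algorithm of [1], robot $i$ has neighbors $\mathcal N_i$ and keeps an estimate $\nu^i_{jt}$ of each histogram. It uses $\nu^i_{jt}=f_{jt}$ if $j\in\mathcal N_i\cup\{i\}$, and otherwise
$$\nu^i_{j,t+1}=\sum_{l\in\mathcal N_i}w^i_{jl}\,\nu^l_{jt},\tag{6}$$
with positive weights that sum to one. It best responds to these estimates, using the rewards computed from its own belief $\mu_{it}$. We also allow *inertia* $\varrho\in[0,1)$: in every round after the first, each robot independently repeats its previous action with probability $\varrho$.

For fixed $j$, consider the Markov chain that moves from $i$ to $l$ with probability $w^i_{jl}$. Let $d_{ij}$ be the number of steps it takes, starting at $i$, to reach a robot that knows $f_{jt}$ exactly.

**Assumption 1.** The network is strongly connected, and $\mathbb E\,d_{ij}\le\bar d$ for all $i,j$.

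**Assumption 2.** Initially $\nu^i_{jt_0}=f_{jt_0}$ and $q_{jk}(t_0)\ge1/\kappa_0$. The rewards computed from $\mu_{it}$ are always within a factor $\kappa_0$ of those computed from $\mu$.

Every strongly connected network has a finite $\bar d$. With uniform weights, one value of $\bar d$ serves all such networks on $n$ nodes. The condition on beliefs holds in particular when $\mu_{it}=\mu$ for all $i,t$.

### A. Nonconvergence

We first show that the rewards in Theorem 1 come from positions in the plane.

**Theorem 2.** *Let $n\ge57$ and let $\kappa$ be sufficiently large. Each of the following yields a reward matrix close to a matrix $h$ that satisfies Theorem 1.*

*(a) Any sufficiently large exponent $p$, with suitable starting points and suitable known target positions in $\mathbb R^2$.*

*(b) The exponent $p=2$ and any distinct starting points in $\mathbb R^2$, with a suitable finitely supported common belief $\mu$.*

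*Proof:* See Appendix C. ∎

Network delays and inertia change expected payoffs only by factors that (3) can absorb.

**Corollary 1.** *Fix $n\ge57$, $\bar d$, $\kappa_0$, $\varrho$ and $\alpha>0$. For sufficiently large $\kappa$, consider either game of Theorem 2. Under Assumptions 1 and 2, distributed fictitious play satisfies (i) and (ii) of Theorem 1, and no accumulation point of $f_t$ is a Nash equilibrium. This holds surely if $\varrho=0$, and with probability at least $1-\alpha$ otherwise.*

*Proof:* See Appendix D. ∎

The failure is also not caused by the ties among zero payoffs. For small $\eta>0$, replace the payoffs by
$$u^\eta_i(a)=\tilde h_{ia_i}\,\eta^{\,n_{a_i}-1}.\tag{7}$$
This game has the ordinal potential $\sum_i\log\tilde h_{ia_i}+\log\eta\sum_k\binom{n_k}{2}$, a construction known from [6]. In *alternating* fictitious play, robot $i$ responds to $f_{j,t+1}$ for $j<i$ and to $f_{jt}$ for $j>i$.

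**Corollary 2.** *For every $n\ge57$ and $\kappa_0$ there is an ordinal potential game of the form (7) with the following properties. No player is indifferent between two actions against a pure profile. From every prior with all $q_{jk}(t_0)\ge1/\kappa_0$, neither simultaneous nor alternating fictitious play has a Nash equilibrium as an accumulation point.*

*Proof:* See Appendix D. ∎

Thus the restriction to two players in [7] cannot be dropped.

**Remark 2.** The logarithms of the payoffs (7) form an exact potential game. Its best responses maximize $\log\tilde h_{ik}+\log\eta\sum_{j\ne i}f_{jt}(k)$, and for small $\eta$ its pure equilibria are exactly the covers. Robots that use this rule need only the same histograms, and by [3] their frequencies approach the set of equilibria, possibly mixed, of that game. An increasing transformation of the payoffs therefore separates convergence from permanent cycling.

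## V. Example

The smallest instance has $r=4$ and no passengers. Then $(N_1,\dots,N_4)=(2,3,5,8)$, $(\gamma_1,\gamma_2,\gamma_3)=(2,3,2)$ and $W=11$. The first three rungs have $10$, $9$ and $5$ props. There are $57$ robots, and they use $52$ of the $57$ targets. Table II follows the $81$ moves of the script.

**Table II. Number of robots at each target.**

| After | $H$ | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $F$ | $G$ | depots |
|---|---|---|---|---|---|---|---|---|
| no move | 37 | 2 | 3 | 5 | 10 | 0 | 0 | 0 |
| step 1 | 35 | 3 | 3 | 5 | 8 | 1 | 2 | 0 |
| step 2, $j=1$ | 25 | 11 | 5 | 5 | 8 | 1 | 2 | 0 |
| step 2, $j=2$ | 16 | 11 | 11 | 8 | 8 | 1 | 2 | 0 |
| step 2, $j=3$ | 11 | 11 | 11 | 11 | 10 | 1 | 2 | 0 |
| step 3 | 1 | 1 | 2 | 3 | 4 | 1 | 2 | 43 |
| step 4 | 1 | 1 | 2 | 3 | 2 | 2 | 2 | 44 |

The table comes from the construction and not from a simulation. The reward ratios and the number of rounds per cycle are extremely large, and we have not tried to reduce them.

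## VI. Conclusion

We asked whether fictitious play solves the target covering game when rewards depend on the robot, and showed that it can cycle forever while leaving almost all targets uncovered. The cycle survives perturbations of the rewards and priors, network delays, alternating updates and inertia. A convergence guarantee for this game must therefore restrict the instances or change the algorithm. We do not settle the smallest team for which convergence can fail, nor the case in which the targets are known and the exponent is exactly $p=2$.

## Appendix A: Definitions and Intermediate Results

We first define an *ideal play* that follows the script exactly. At time $s\ge0$, the *age* of a robot is the time since it arrived at its current target, or $s$ if it has not moved. Let $Y_k$ be the sum of the ages at $k$, and let $Y_k^{-i}$ be the same sum without robot $i$. The ideal cost is $\bar C_{ik}=c_{ik}+Y_k^{-i}$. In this appendix, constants in $O(\cdot)$ depend only on $n$.

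**Times of the moves.** Let $K$ be large and put $T_v=K^v$. All moves except those of climbers are called *timed*. The $v$th timed move happens at $T_v$. In particular, the anchor moves at $T_1$, the fuse at $T_2$, and the relays at $T_3$ and $T_4$.

To time the climbers of $X_j$, put $E=Y_{X_j}-Y_{X_{j+1}}$. When step 2 reaches $X_j$, that rung holds $N_j$ robots that have not moved and $j$ that have. The next rung holds $N_{j+1}=N_j+j$ robots that have not moved. So $E$ equals a constant $E_0<0$, which is minus the sum of $j$ earlier arrival times.

Suppose that after $a-1$ climbers have left, the two rungs hold equally many robots and $E=E_{a-1}<a$. Let the next two props arrive at $T_{v-1}$ and $T_v$. Until the next climber moves,
$$E(s)-s=E_{a-1}-\min(s,T_{v-1})+(s-T_v)_+ .\tag{8}$$
The $a$th climber moves when (8) first equals $a$, that is, at time $T_v+T_{v-1}+a-E_{a-1}$. Its age is $s$. So after it leaves, $E=E_a:=a$, and the two counts agree again.

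For large $K$ this move lies in $(T_v,2T_v)$. Thus the moves occur in the order of the script, and all moves before the $v$th timed move occur by $2T_{v-1}$. Denote the times of all moves by $s_1<\dots<s_M$, and put $s_0=0$.

**Counts.** Just before a timed move from $k$ to $l$,
$$n_k\ge n_l+2.\tag{9}$$
In step 1 this is immediate. In step 2 the hub holds at least $W+1$ robots before a prop leaves, and by (5) the receiving rung holds at most $W-1$. A robot entering a depot finds an empty slot and leaves another robot behind. For the evictor $(n_k,n_l)=(r,1)$, and for the striker $(n_k,n_l)=(r-1,1)$.

**Costs.** We define $c_{ik}$ as follows.

- A robot's home has $c_{ik}=0$.
- The $a$th climber of $X_j$ has $c_{iX_{j+1}}=a$.
- If $i$ makes the $v$th timed move, from $k$ to $l$, choose $c_{il}$ so that $\bar C_{il}=\bar C_{ik}$ at $T_v$. By (9), for large $K$,
$$c_{il}-c_{ik}=(n_k-1-n_l)T_v+O(T_{v-1})\in[T_v/2,\ nT_v].\tag{10}$$
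- Each relay has $c_{iF}=c_{iG}-1$. The evictor has $c_{iG}=c_{iH}-1$. The fuse has $c_{iF'}=c_{iF}+\varepsilon$.
- If $i$ ends in slot $a$ of a depot, its value for slot $b$ is its value for slot $a$ plus $b-a$.
- All remaining pairs are called *excluded*. They receive arbitrary values $c_{ik}\ge c_\infty:=n(s_M+1)+1$.

Only the fuse's value for $F'$ depends on $\varepsilon$.

*Configuration $m$* is the assignment after $m$ moves. We consider it on the closed interval $[s_m,s_{m+1}]$, and configuration $M$ only at time $s_M$. A robot's own move does not change its own ideal costs.

**Lemma 1.** *For large $K$, in each configuration and throughout its interval, every robot's current target is the unique minimizer of its ideal cost among the targets other than $F'$. The only exception is that, at time $s_m$, the robot making move $m$ has exactly two minimizers, its source and its destination.*

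*Proof:* An excluded target is worse than the robot's home. We check the other targets in four groups.

*1) The destination of a climber that has not moved.* The $a$th climber of $X_j$ strictly prefers to stay if and only if $E-s<a$. Before step 2 reaches $X_j$, that rung holds at most $N_{j+1}$ robots, and $X_{j+1}$ holds at least $N_{j+1}$ robots of age $s$. So $E\le0$. Afterwards (8) gives the inequality until the climber's own move.

*2) The destination $l$ of a future timed move.* Let this move occur at $T_v$, and let $s'\le2T_{v-1}$ be the time of the preceding move of the script, or $0$ if there is none. Up to $s'$ the current target costs $O(T_{v-1})$, while $c_{il}\ge T_v/2$. On $[s',T_v]$ the difference of the two costs is affine, positive at $s'$ and zero at $T_v$.

*3) A side option $k\ne F'$.* Let the robot's last move be to $l$ at $T_v$. Since $|c_{ik}-c_{il}|\le n$, the argument in 2) reduces the claim to $\bar C_{ik}>\bar C_{il}$ for $s\ge T_v$.

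For a relay, $Y_F\ge s-T_2$ and $Y_G^{-i}\le s-T_3$, so
$$\bar C_{iF}-\bar C_{iG}\ge T_3-T_2-1>2.\tag{11}$$
For the evictor, $Y_G=2s-T_3-T_4>s+1\ge Y_H^{-i}+1$. A robot in a depot is alone in its slot. Later slots have larger $c_{ik}$, and earlier slots have $Y_k\ge T_v-T_{v-1}>n$.

*4) A target $k$ that the robot has left.* Let $l$ be its current target and $\Delta=\bar C_{ik}-\bar C_{il}$. We claim that $n_l\le n_k$, except for the fuse in configuration $M$ and for the climbers of $X_j$ once step 3 has reduced $X_j$ to $j$ robots. The cases are as follows.

- The hub and the rungs are never empty, which settles the case of a robot that is alone.
- Whenever the anchor or a prop shares a rung, that rung holds at most $W$ robots and the hub at least $W$.
- For relays, passengers, the evictor and the striker, $n_l\le r-2\le n_{X_r}$.
- While the climbers of $X_j$ are moving, $n_{X_{j+1}}\le n_{X_j}$. Then $X_j$ is filled to $W$, and $X_{j+1}$ never exceeds $W$ afterwards. Step 3 reduces $X_{j+1}$ to $j+1$ robots before it reaches $X_j$.

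When $n_l\le n_k$, the slope of $\Delta$ between moves is $n_k-n_l+1\ge1$. The difference starts at zero when $i$ leaves $k$, and a later move of $i$ does not change it. It can jump down only when another robot leaves $k$. If that is the $v$th timed move, then just after it
$$\Delta\ge(n_k-n_l+1)T_v-O(T_{v-1})>0 .$$
If it is the move of the $a$th climber of $k=X_j$, then $i$ is the $b$th climber for some $b<a$, and just after it $\Delta\ge E_a-b>0$.

The two exceptions remain. The last move does not change the fuse's ideal costs at $H$ and $F$, because the striker arrives with age zero.

For the $b$th climber of $X_j$, let $s'$ be the latest arrival time of the $j$ robots that remain at $X_j$. The climber has at most $j$ companions at $X_{j+1}$. Since $\gamma_j\ge2$, one of them is another climber, which arrived at a time $s''\ge Ks'/2$. Therefore
$$\Delta\ \ge\ j(s-s')-(js-s'')-b\ =\ s''-js'-b\ >\ 0 .\qquad∎$$

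We now fix $K$ so that Lemma 1 holds and $T_2/2>nT_1+3$.

## Appendix B: Proof of Theorem 1

From here on, constants in $O(\cdot)$ may depend on $n$ and $K$, and $\varepsilon$ is small in terms of these. Nothing depends on the values given to excluded pairs. As long as all seniorities are at most $s_M+1$, an excluded target costs at least $1$ more than home and is not selected.

Call a round *fresh* if all seniorities are at most $5\varepsilon$. Round $t_0$ is fresh, since $y_{jk}(t_0)\le\varepsilon^2$. Fix a $\kappa$-fictitious play and a fresh round, and take that round as time $s=0$. Let $t^*$ be the first round with $s\ge1$ in which the striker's seniority at $F$ is at least $\varepsilon/2$. Let $s^*$ be its time. Put $b_m=5(5n)^m$.

**Lemma 2.** *The round $t^*$ exists, and $s^*=s_M+O(\varepsilon)$. From the fresh round until just before $t^*$, every robot selects the target given by the ideal play, except that the robot making move $m$ may select either its source or its destination when $|s-s_m|\le b_m\varepsilon$.*

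*Proof:* Extend configuration $M$ beyond $s_M$. We use induction on the rounds before $t^*$. Suppose that all earlier rounds conform to the statement. Then $s\le s_M+(b_M+1)\varepsilon$, since otherwise (F1) would give the striker seniority above $\varepsilon/2$ at $F$.

Say that the robot making move $m$ is *in transit* when $|s-s_m|\le(b_m+1)\varepsilon$. Consider a robot that is not in transit and whose latest move is $m$, with $m=0$ if it has not moved. By (F1) and (F2), its seniority at its current target is within $2b_m\varepsilon$ of its ideal age, and its other seniorities are at most $5\varepsilon$. A robot in transit has seniority at its source between zero and its ideal age before the move, up to $O(\varepsilon)$. Its other seniorities are $O(\varepsilon)$.

The actual costs are thus within $O(\varepsilon)$ of the ideal costs. During a transit, they are instead within $O(\varepsilon)$ of a convex combination of the ideal costs just before and just after the move.

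Let $g=\frac13\min_m(s_m-s_{m-1})$. By Lemma 1 and compactness, all comparisons have the correct sign, with a margin independent of $\varepsilon$, apart from two kinds.

The first kind compares the source and the destination of move $m$ when $|s-s_m|\le g$. It involves only the seniorities of the other robots. None of them is in transit, and their latest moves have index less than $m$. The error in the comparison is therefore less than $4nb_{m-1}\varepsilon$. The ideal difference is a nonzero integer multiple of $s-s_m$. If $|s-s_m|>b_m\varepsilon=5nb_{m-1}\varepsilon$, the scripted target is better by more than $\varepsilon^2$.

The second kind concerns the fuse and $F'$. For $s<1$, its home is better than $F'$ by a fixed margin. For $s\ge1$, the striker's seniority at $F$ is below $\varepsilon/2$, and that of every other robot except the fuse is at most $\varepsilon^3$. So $F$ is better than $F'$ by at least $\varepsilon/2-n\varepsilon^3>\varepsilon^2$.

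This completes the induction. The bound on $s$ shows that $t^*$ exists, and the striker does not select $F$ before $s_M-b_M\varepsilon$. ∎

**Lemma 3.** *There is a fresh round in $(s^*,s^*+4\varepsilon]$.*

*Proof:* For each robot except the striker, call its seniority at the last target of its route *old*. At $t^*$ the old seniorities equal the ideal ages at $s_M$, up to $O(\varepsilon)$. The striker's seniority at $F$ is at most $\varepsilon$. All remaining seniorities are at most $\varepsilon^3$. For the striker this holds because its frequency of $F$ exceeds $1/2$, and for the others it follows from (F2).

We work in the window $[s^*,s^*+4\varepsilon]$. By (F1), no excluded target is selected there, and every seniority that is not old stays at most $5\varepsilon$. Call a robot *reset* once its old seniority has been at most $\varepsilon$ in the window. That seniority then also stays at most $5\varepsilon$. By (F2), a robot that avoids the last target of its route during one doubling is reset. It suffices to reset every robot other than the striker.

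*Step 1: the fuse is reset by time $s^*+3\varepsilon$.* Let $c^*\le nT_1$ be the anchor's value $c_{iX_1}$.

Suppose first that the evictor's old seniority is at most $c^*+1$ in some round with $s^*\le s\le s^*+2\varepsilon$. It is the only old seniority at $H$. So from then on the hub costs the fuse at most $c^*+1+O(\varepsilon)$, while $F$ costs it at least $T_2/2>c^*+3$. The fuse avoids $F$ and is reset.

Suppose instead that the evictor's old seniority exceeds $c^*+1$ throughout $[s^*,s^*+2\varepsilon]$. We show by induction that the anchor, the climbers and the striker select their last targets in all these rounds.

The anchor's cost is $c^*+O(\varepsilon)$ at $X_1$ and more than $c^*+1$ at $H$, so it stays. The only old seniorities on the rungs belong to the anchor and the climbers. By the induction hypothesis they remain within $O(\varepsilon)$ of their ideal values at $s_M$. So the climbers stay, by Lemma 1.

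For the striker $i$, let $\Delta=C_{iX_r}-C_{iF}$. When it first selected $F$ after the fresh round, we had $\Delta\ge-\varepsilon^2$. By (F1), this was at least $\varepsilon/2-\varepsilon^3$ before $s^*$. In between, at least two climbers stayed at $X_r$, and the fuse was the only other robot at $F$. Hence $\Delta(t^*)\ge\varepsilon/4$. Since $t^*$, the cost $C_{iX_r}$ has grown by at least $2(s-s^*)-n\varepsilon^3$. For $C_{iF}$ there are two cases.

- If no relay has left $G$, then $C_{iF}$ has grown by at most $s-s^*$.
- Otherwise, consider the first round in which a relay left $G$. It did not go to $X_r$, by Lemma 1 and because the climbers have stayed. So it went to $F$. By (11), the fuse's old seniority had then fallen by more than $1$ since $t^*$. By (F1), from that round on $C_{iF}\le C_{iF}(t^*)-1+O(\varepsilon)$.

In both cases $\Delta>\varepsilon^2$. The striker stays, and the induction is complete.

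Consequently the striker's seniority at $F$ is at least $3\varepsilon/2$ throughout $[s^*+\varepsilon,s^*+2\varepsilon]$. In this interval $F'$ is better than $F$ for the fuse by at least $\varepsilon/2-n\varepsilon^3>\varepsilon^2$. Again the fuse avoids $F$ and is reset.

*Step 2: the cascade.* Suppose that all robots with an old seniority at $k$ are reset. Then $C_{ik}=c_{ik}+O(\varepsilon)$ for every $i$ in the rest of the window. A robot whose last target $l$ satisfies $c_{il}\ge c_{ik}+1$ must then avoid $l$, and it is reset one doubling later.

Applied to $k=F$, this resets the relays. Applied to $k=G$, it resets the evictor. Applied to $k=H$, it resets every robot whose home is the hub, including the anchor. Applied in turn to $X_1,\dots,X_r$, it resets all the remaining robots with old seniorities. The $r+3$ doublings take time $O(\varepsilon^3)$, so they end within the window. ∎

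*Proof of Theorem 1:* Without passengers the construction has $O(r^3)$ robots, and exactly $57$ when $r=4$. Take $r=\lfloor n^{1/4}\rfloor$ for large $n$ and $r=4$ otherwise. Add passengers until there are $n$ robots.

Let $S$ be the set of targets in use. Then $|S|=O(r^3+n/r)=O(n^{3/4})$. Depot slots correspond one to one to props and ballast, and there are no more targets $Z_b$ than passengers. The other robots number $6+\sum_j\gamma_j$ and the other targets $r+4$. Hence
$$n-|S|\ \ge\ \sum_{j\le r-2}\gamma_j\ \ge\ 5 .$$
Add $n-|S|$ targets that are excluded for all robots.

By Lemmas 2 and 3, each fresh round is followed by another after time $s_M+O(\varepsilon)$. By (F1), seniorities never exceed $s_M+1$. This proves (i), and also (iii) with $B=s_M+1$.

In each cycle, at the first round with $s\ge1$, every robot has seniority at least $1$ at home. At $t^*$, it has seniority at least $\varepsilon/2$ at another target. Since $e^{-L\varepsilon/2}\le1/\kappa$, this proves (ii).

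Suppose that (iv) fails at an accumulation point $\sigma$. Then there is a convex neighborhood of $\sigma$ in which every action in the support of $\sigma$ satisfies (3). Take a late round $t$ with $f_t$ very close to $\sigma$, and change the play from $t$ on as follows. Each robot $i$ selects an action in the support of $\sigma_i$ whose count since $t$ is furthest below its share under $\sigma_i$.

These deficits sum to zero and stay above $-1$, so they are bounded by $n$. The new frequencies remain within $O(1/t)$ of the segment from $f_t$ to $\sigma$, and they converge to $\sigma$. This is a convergent $\kappa$-fictitious play, contrary to (ii).

Finally, expected payoffs at accumulation points are positive by (iii), so no accumulation point is an equilibrium. The statement about distance follows by compactness. ∎

## Appendix C: Proof of Theorem 2

*(a)* Temporarily regard each depot as a single *site*, and every other target in $S$ as its own site. Each robot's route and side options lie in one of the sets
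$$\{H,D_0\},\quad\{H,D_j,X_j\},\quad\{H,X_r,G\},\quad\{H,F,F'\},\tag{12}$$
$$\{X_r,G,F\},\quad\{X_j,X_{j+1}\},\quad\{Z_b,X_r\}.\tag{13}$$
We place the sites so that each of these sets lies on the boundary of a closed disc that contains no other site.

Use coordinates $(\xi,\zeta)$. Put $H$ at $(0,-1)$ and the other sites on the line $\zeta=0$, in the order
$$D_0,\ D_1,X_1,\ \dots,\ D_{r-1},X_{r-1},\ Z_1,Z_2,\dots,\ D_r,X_r,\ G,F,F' .$$
The sets in (12) then have the required discs. For the first, take the circle through $H$ tangent to the line at $D_0$. For the others, take the circle through $H$ and two consecutive sites. Such discs still exist after a small perturbation of the sites.

For (13) we assign a height $\omega$ to each site on the line.

1. Put $X_r,G,F$ on a strictly convex parabola.
2. Treat $X_{r-1},\dots,X_1,Z_1,Z_2,\dots$ in this order. Give the new site a height below all parabolas drawn so far. Draw a strictly convex parabola through it and its partner, which is $X_{j+1}$ for $X_j$ and $X_r$ for $Z_b$. No site with an assigned height lies between the two, so a sufficiently steep parabola passes above all other such sites.
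3. Give the remaining sites heights below all the parabolas.

Now move each site from $(\xi,0)$ to $(\xi,\delta\omega)$. To the parabola $\alpha_2\xi^2+\alpha_1\xi+\alpha_0$ associate the disc
$$\alpha_2(\xi^2+\zeta^2)+\alpha_1\xi+\alpha_0\le\zeta/\delta .$$
At a moved site, this inequality differs by $O(\delta^2)$ from $\alpha_2\xi^2+\alpha_1\xi+\alpha_0\le\omega$. A change of $O(\delta^2)$ in the three coefficients puts the two or three prescribed sites exactly on the boundary. For small $\delta$, all other sites, including $H$, are outside. Fix such a $\delta$ and one disc for each set in (12) and (13). Put the targets not in $S$ outside all the discs.

Consider one of these discs, with center $z$ and radius $R$. Let $\mathbf e_k$ be the unit vector from $z$ to a boundary site $k$. If a depot $D$ lies on the boundary, put its $b$th slot at $z+R(1+bL/p)\,\mathbf e_D$. This is unambiguous because each depot belongs to only one of the sets.

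Put a robot $i$ that belongs to this disc at $x_i=z+Ro_i/p$, where $o_i\in\mathbb R^2$ is to be chosen. As $p\to\infty$,
$$p\log\frac{\|x_i-\theta_k\|}{R}\ \longrightarrow\ \begin{cases}-o_i\cdot\mathbf e_k & \text{if $k$ is a boundary target},\\ -o_i\cdot\mathbf e_D+bL & \text{if $k$ is slot $b$ of a boundary depot $D$},\\ +\infty & \text{otherwise.}\end{cases}$$

Two or three distinct unit vectors are affinely independent. Hence $o_i$ can be chosen so that the numbers $-o_i\cdot\mathbf e_k$ take any prescribed values, up to a common additive constant. We prescribe:

- $Lc_{ik}$ at a boundary target that is not excluded for $i$;
- $L(c_{ik}-b)$ at the robot's depot, where $k$ is slot $b$, a value that does not depend on $b$;
- $L(c_\infty+1)$ at any other boundary site.

After row $i$ is rescaled, the rewards $\|x_i-\theta_k\|^{-p}$ tend to $e^{-Lc_{ik}}$ for the pairs that are not excluded. For the excluded pairs they are eventually at most $e^{-Lc_\infty}$. Since Theorem 1 was proved for arbitrary excluded values $c_{ik}\ge c_\infty$, this proves (a).

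*(b)* Let $m_{ik}=h_{ik}/(n\max_{j,l}h_{jl})$. For each $i$, let target $k$ lie at a point at distance $\delta$ from $x_i$ with probability $m_{ik}$. With the remaining probability, let it lie at a fixed point different from all starting points. Let $\mu$ be the product of these laws. Then
$$\delta^2\int\|x_i-\theta_k\|^{-2}\,d\mu\ \longrightarrow\ m_{ik}\qquad\text{as }\delta\to0 .$$
So the reward matrix is close to $h$ for small $\delta$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

Put $A_{jk}(t)=t\,q_{jk}(t)$. This count is nondecreasing, grows by at most one per round, and lies in $[1/\kappa_0,t]$. For $t_0\le t'\le t$, the ratio of $q_{jk}(t)$ to $q_{jk}(t')$ and its reciprocal are therefore both at most
$$1+\frac{t-t'}{A_{jk}(t')}\ \le\ 1+\kappa_0(t-t').\tag{14}$$

A finite initial segment that satisfies (3) can be continued with exact best responses. Thus Theorem 1(iii) applies to $f_t$ whenever all actions before round $t$ satisfy (3).

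*Proof of Corollary 1:* Unrolling (6) gives $\nu^i_{jt}=\mathbb E\,f_{j,\max(t-d_{ij},\,t_0)}$, with the expectation over $d_{ij}$. By (14) and Jensen's inequality, $1-\nu^i_{jt}(k)$ is within a factor $1+\kappa_0\bar d$ of $q_{jk}(t)$. Every newly computed best response therefore satisfies (3) for $h$, with $\kappa$ replaced by
$$\kappa_1=4\kappa_0^2(1+\kappa_0\bar d)^{2n}.$$
If $\varrho=0$ and $\kappa\ge\kappa_1$, the process is a $\kappa$-fictitious play.

If $\varrho>0$, choose $\beta$ with $n\sum_{t\ge1}\varrho^{\,\beta\log3t}\le\alpha$. With probability at least $1-\alpha$, every action in every round $t$ was computed in a round $t'$ with $t-t'\le\beta\log3t'$. On this event we prove (3) by induction.

If (3) holds before round $t$, then $A_{jk}(t')\ge\max(1/\kappa_0,\ t'e^{-BL})$. Treating $t'\le e^{BL}$ and $t'>e^{BL}$ separately gives
$$\frac{\log3t'}{A_{jk}(t')}\le\kappa_0(BL+2).$$
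By (14), the actions in round $t$ satisfy (3) with the factor $\kappa_1\bigl(1+\beta\kappa_0(BL+2)\bigr)^{2n}$. This is a polynomial in $L=\log^3\kappa$, so it is less than $\kappa$ for large $\kappa$.

Theorem 1 now applies. By parts (iii) and (iv), at each accumulation point some robot uses a target whose payoff in the planar game is at most $4/\kappa$ times its best payoff, which is positive. ∎

*Proof of Corollary 2:* Take $\kappa>4(2+\kappa_0)^{2n}$, large enough for Theorem 1. Choose $\tilde h$ close to $h$, with distinct entries in each row. Choose $0<\eta\le\exp(-B\log^3\kappa)$, avoiding the finitely many values that create a tie in (7).

The expected payoff of target $k$ is $\tilde h_{ik}\prod_{j\ne i}\bigl(1-(1-\eta)f_j(k)\bigr)$, where $f_j$ is $f_{jt}$ or $f_{j,t+1}$. Suppose that (3) holds before round $t$. Then $q_{jk}(t)\ge\eta$. By (14), each factor in the product is within a factor $2+\kappa_0$ of $q_{jk}(t)$. Hence (3) holds in round $t$, and by induction the process is a $\kappa$-fictitious play of $\Gamma(h)$.

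The same comparison of payoffs holds at accumulation points. By Theorem 1(iv), none of them is a Nash equilibrium of (7). ∎
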